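# Sharp convergence rates for the iterative SVM scheme with growing penalties and any number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Qian, Dai and Zhang solve the doubly regularized SVM (DrSVM) by an augmented Lagrangian method with a growing penalty $\rho_k$. Their rate $O(1/\rho_k)$ requires an exact inner loop, and their single-sweep version is proved convergent only under an assumption on its own iterates. We remove both requirements and allow any number $m$ of convex blocks, the last one Lipschitz. For $m\ge3$ the scheme is the direct multi-block ADMM. We prove that it converges whenever $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$. For suitably slow growth, the error of the last iterate is $O(\rho_k^{-1/(m-1)})$ in general, $O(\rho_k^{-2/m})$ under quadratic growth, and $O(1/\rho_k)$ at a sharp minimum. The first exponent is exact, and the best worst-case rate over slowly varying schedules is $\Theta(k^{-1/m})$.

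**Keywords:** DrSVM; multi-block ADMM; increasing penalty; convergence rate

## 1. Introduction

Consider binary classification from samples $\mathbf x_i\in\mathbb R^p$ with labels $y_i\in\{-1,1\}$, $i=1,\dots,n$. DrSVM [2] selects features by combining the hinge loss with the elastic net:
$$\min_{w,b}\ \sum_{i=1}^n[1-y_i(\mathbf x_i^Tw+b)]_++\frac{\lambda_2}2\|w\|^2+\lambda_1\|w\|_1. \tag{1}$$
Liu et al. [1] move the $\ell_1$ term to a copy $u=w$. The augmented Lagrangian is then minimized over $w$ by a classical SVM solver and over $u$ by soft thresholding.

Their algorithm ISVM1 repeats these two steps to convergence before each multiplier update, and has error $O(1/\rho_k)$ [1, Theorem 1]. Their ISVM3 makes one sweep per update. It is shown to converge, without a rate, if $\sum1/\rho_k<\infty$ and $\rho_k(u^{k+1}-u^k)\to0$ [1, Theorem 3]. The latter condition cannot be checked in advance, and Section 3 shows that it can fail with two samples.

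For two blocks a remedy is known. Lin, Chen and Ma [3] identified the condition $\sum1/\rho_k=\infty$ in the setting of robust PCA. Davis and Yin [4] obtained rates for linearly growing penalties under strong convexity. Sharp last-iterate bounds for two-block splitting appear in [5].

More blocks arise as soon as the features are partitioned or a further structured component is added. Single sweeps with a growing penalty are widely used in this situation, and the lack of a convergence proof was noted in [6]. With a fixed penalty, the direct three-block ADMM can diverge [7]. Known guarantees assume strong convexity and a small penalty [8], or a smooth last block [9], or they change the iteration. The changes include a correction step [10], a small dual step [11], parallel linearized updates [12], and smoothing [13]. The methods of [12, 13] permit unbounded penalties.

We analyze the unchanged iteration with nonsmooth blocks and no strong convexity. To our knowledge, neither its convergence nor its rate was known in this setting. The upper bound uses a multiplier argument in the style of Zames and Falb [14], with a fractional kernel, and the suffix averaging of Shamir and Zhang [15]. The lower bound interpolates convex functions through rotating trajectories, an idea used for the heavy-ball method in [16].

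Section 2 gives the algorithm and the theorems, Section 3 applies them to DrSVM, and Section 4 concludes. The main proofs are in Appendix A.

## 2. Algorithm and convergence analysis

### 2.1. The single-sweep algorithm

We consider
$$\min_w\ F(w)=\sum_{i=1}^{m-1}f_i(w_i)+f_m\Big(\sum_{i=1}^{m-1}A_iw_i\Big). \tag{2}$$
With the residual $r=\sum_iA_iw_i-u$, the augmented Lagrangian is
$$\mathcal L_\rho(w,u,\mu)=\sum_{i<m}f_i(w_i)+f_m(u)+\langle\mu,r\rangle+\frac\rho2\|r\|^2 .$$

**Algorithm 1.** For $k=0,1,\dots$:

1. Minimize $\mathcal L_{\rho_k}(\cdot,\cdot,\mu^k)$ once over each of $w_1,\dots,w_{m-1},u$, in this order, using the newest values of the other blocks.
2. Set $\mu^{k+1}=\mu^k+\rho_kr^{k+1}$.

Three instances are relevant to DrSVM.

* *The splitting of [1].* Here $m=2$, $A_1=I$ and $f_2=\lambda_1\|\cdot\|_1$, while $f_1$ is the rest of (1), minimized over $b$. The schedule $\rho_k=\rho_0\alpha^k$ gives ISVM3.
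* *Feature splitting.* The columns of the data matrix are divided into groups $A_i=X_i$, and $f_i$ is the elastic net on group $i$. The last block is $f_m(u)=\min_b\sum_j[1-y_j(u_j+b)]_+$, which is $\sqrt n$-Lipschitz.
* *An additional component.* The constraint of [1] becomes $w=w'+u$, with a group penalty on $w'$. Then $m=3$, and the first step is still a classical SVM.

### 2.2. Computational cost analysis

Each iteration solves one subproblem per block. With the schedules below, accuracy $\varepsilon$ takes $O(\varepsilon^{-m})$ iterations in general, $O(\varepsilon^{-m/2})$ under quadratic growth, and $O(\log(1/\varepsilon))$ at a sharp minimum. Modified methods can be faster. Theorem 2 shows that the first bound is the true worst-case cost of the unmodified one.

### 2.3. Convergence analysis

We make the following assumptions.

(A) The functions $f_1,\dots,f_{m-1}$ are closed, proper and convex, and the block minima are attained. The function $f_m$ is convex and $G$-Lipschitz.

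(B) The set of minimizers of $F$ is nonempty and bounded.

(C) The penalties satisfy $0<\rho_k\le\rho_{k+1}\le2\rho_k$. The starting point satisfies $F(w^0)<\infty$, $\|\mu^0\|\le G$ and $\|r^0\|\le4G/\rho_0$.

The conditions on the starting point hold after two iterations from any start. Fix a minimizer $w^*$ and put
$$e_k=F(w^k)-F(w^*),\qquad D(w)^2=\sum_{i<m}\|A_i(w_i-w_i^*)\|^2,\qquad t_k=\sum_{l<k}\frac1{\rho_l}.$$
The split objective $\sum_{i<m}f_i(w_i^k)+f_m(u^k)$ used in [1] differs from $F(w^k)$ by at most $4G^2/\rho_k$. The upper bounds below therefore hold for it as well.

**Theorem 1.** *Let $m\ge3$ and assume (A)–(C).*

1. *The iterates are bounded. If $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$, then $e_k\to0$, $r^k\to0$, and every limit point of $w^k$ is optimal.*

2. *If $\rho_k=\rho_0(1+k/k_0)^a$ with $0<a<1$ and $k_0\ge1$, then*
$$e_k=O\big(k^{-\min\{a/(m-1),\,1-a\}}\big).$$
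*In particular, $a=1-1/m$ gives $e_k=O(k^{-1/m})$. The constant depends only on $m$, the schedule, and upper bounds for $G$, $e_0$ and $\sup_kD(w^k)$.*

3. *Suppose that $D(w)\le M(F(w)-F(w^*))^\nu$ on a set containing the iterates, where $0\le\nu\le1$. Put*
$$\kappa=\frac1{1+(m-2)(1-\nu)},\qquad \sigma=1+\kappa(1-2\nu).$$
*There are $\eta,\Lambda>0$, depending only on $m,\nu,M,G,e_0,\rho_0$, such that every schedule with $\rho_{k+1}/\rho_k\le1+\eta(\rho_k/\rho_0)^{-\sigma}$ gives*
$$e_k\le\Lambda(\rho_k/\rho_0)^{-\kappa}\quad\text{for all }k.$$

The case $\nu=0$ always applies, because the bound in part 1 is uniform over schedules with the same $\rho_0$. The main cases of part 3 are as follows.

| Growth of $F$ | Error | Fastest schedule covered |
|---|---|---|
| arbitrary ($\nu=0$) | $O(\rho_k^{-1/(m-1)})$ | $\rho_k\asymp k^{1-1/m}$ |
| quadratic ($\nu=1/2$) | $O(\rho_k^{-2/m})$ | linear |
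| sharp ($\nu=1$) | $O(1/\rho_k)$ | geometric |

For a given schedule, let $E_k$ be the supremum of $e_k$ over all problems and starting points, in any finite dimension, that satisfy (A)–(C) with $G=1$, $e_0\le1$ and $D\le1$ on $\operatorname{dom}F$.

**Theorem 2.** *For each $m\ge3$ there are $c,\eta_0>0$ such that every schedule with $\rho_0\ge1$ and $1\le\rho_{k+1}/\rho_k\le1+\eta_0$ satisfies*
$$E_k\ge c\big(\rho_k^{-1/(m-1)}+\min\{1,1/t_k\}\big),\qquad k\ge1. \tag{3}$$
*Within this class of schedules:*

* *$E_k\to0$ if and only if $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$;*
* *every rate in Theorem 1(2) is exact;*
* *no schedule achieves $E_k=o(k^{-1/m})$.*

The hard instances are general problems of the form (2), and they depend on $k$.

## 3. Evaluation on DrSVM

Our evaluation is analytical. We assume (C) and $\lambda_1,\lambda_2>0$.

### 3.1. Rates without an inner loop

**Corollary 3.** *Apply Algorithm 1 to (1).*

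1. *With feature splitting and $m\ge3$, there is $\eta>0$ such that $\rho_{k+1}-\rho_k\le\eta\rho_0$ implies $e_k=O(\rho_k^{-2/m})$.*
2. *With the splitting of [1], $\rho_{k+1}-\rho_k\le\lambda_2/4$ implies $e_k=O(1/\rho_k)$.*
3. *If $F(w)-F(w^*)\ge c\|w-w^*\|$ for some $c>0$, both splittings give $e_k=O(1/\rho_k)$ for $\rho_k=\rho_0\alpha^k$ and all $\alpha>1$ close enough to $1$.*

Part 3 gives ISVM3 itself the geometric rate of ISVM1. Its hypothesis holds, for example, when the $\ell_1$-SVM has a unique optimal $w$ and $\lambda_2$ is small. Part 2 is essentially the argument of [4] and is included for completeness.

*Proof.* Since $F$ is $\lambda_2$-strongly convex, part 1 is Theorem 1(3) with $\nu=1/2$. Part 3 is the case $\nu=1$; when $m=2$, first add a block fixed at zero.

For part 2, choose $\mu^*\in\partial f_2(w^*)$ with $-\mu^*\in\partial f_1(w^*)$. Let tildes denote differences from $w^*$ or $\mu^*$, and put $\gamma=1/\rho_k$. The optimality conditions give
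$$\langle\tilde u^{k+1},\tilde\mu^{k+1}\rangle\ge0,\qquad \langle\tilde w^{k+1},\gamma\tilde\mu^k+\tilde w^{k+1}-\tilde u^k\rangle\le-\gamma\lambda_2\|\tilde w^{k+1}\|^2 .$$
Since $\tilde u^{k+1}+\gamma\tilde\mu^{k+1}=\tilde w^{k+1}+\gamma\tilde\mu^k$, it follows that
$$\|\tilde u^{k+1}\|^2+\gamma^2\|\tilde\mu^{k+1}\|^2\le\|\tilde w^{k+1}+\gamma\tilde\mu^k\|^2\le\frac{\|\tilde u^k\|^2}{1+2\gamma\lambda_2}+\gamma^2\|\tilde\mu^k\|^2 .$$
The schedule satisfies $\rho_k^2\le\rho_{k-1}^2(1+2\lambda_2/\rho_k)$. Hence $\rho_k^2\|\tilde u^{k+1}\|^2+\|\tilde\mu^{k+1}\|^2$ is nonincreasing, and $\|w^k-w^*\|=O(1/\rho_k)$. The claim follows because $F$ is locally Lipschitz. ∎

### 3.2. Failure of geometric growth

Part 3 needs a hypothesis on $F$. Take the samples $(1,+1)$ and $(-1,-1)$, with $\lambda_1=1$ and $\lambda_2=2$. Then $F(w)=2[1-w]_++w^2+|w|$ and $w^*=1/2$.

Use the splitting of [1], starting from $u^0=\mu^0=0$ with $\rho_0\ge2$. The first iteration gives $\mu^1=1$ and $u^1=\frac2{2+\rho_0}-\frac1{\rho_0}\in[0,\frac12)$. By induction, for $k\ge1$,
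$$\mu^{k+1}=1,\qquad w^{k+1}=u^{k+1},\qquad \tfrac12-u^{k+1}=\frac{\frac12-u^k}{1+2/\rho_k}.$$
The limit is therefore not optimal whenever $\sum1/\rho_k<\infty$. With the values $\rho_0=10$ and $\alpha=1.2$ used in [1], it is below $0.35$.

## 4. Conclusion

A slowly growing penalty makes the single-sweep scheme converge for any number of convex blocks when the last block is Lipschitz. The exponent $1$ in the rate of [1] becomes $1/(m-1)$ for $m$ blocks, and this is exact. It returns to $1$ at a sharp minimum. We have not shown that the exponents for $0<\nu<1$ are optimal, and the piecewise quadratic structure of DrSVM may allow a better one than $2/m$.

## Appendix A

Put $\theta=2/m$, $\gamma_k=1/\rho_k$ and $D_k=D(w^k)$. The constants $C$ and $c\in(0,1)$ depend only on $m$. Let $L$ be the partial-sum operator $(Lv)_i=v_1+\dots+v_i$, $1\le i\le m-1$. Then $\|L\|\le m$ and
$$\langle Lv,v\rangle=\tfrac12\|v\|^2+\tfrac12\Big\|\sum_iv_i\Big\|^2\ge\tfrac12\|v\|^2 .$$

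### A.1. Two lemmas

**Lemma 4.** *For every real, compactly supported, square-integrable $v$,*
$$\int_{\mathbb R}\int_0^\infty s^{\theta-1}\langle Lv(t),v(t-s)\rangle\,ds\,dt\ge0 .$$

*Proof.* For a complex vector $V$, put $P_j=(LV)_j$ and $P_0=P_m=0$, and regard $P$ as $m$-periodic. The unitary discrete Fourier transform gives
$$V^*LV=\sum_{j=1}^m(P_j-P_{j-1})^*P_j=\sum_{l=1}^{m-1}(1-e^{2\pi\mathrm il/m})\|\hat P_l\|^2 .$$
Thus $V^*LV$ lies in the sector $|\arg|\le\pi/2-\pi/m$.

For $\epsilon>0$, the kernel $s^{\theta-1}e^{-\epsilon s}1_{s>0}$ has Fourier transform $\Gamma(\theta)(\epsilon+\mathrm i\omega)^{-\theta}$. This lies in the sector $|\arg|\le\theta\pi/2=\pi/m$. By Plancherel's theorem, the integral with the damped kernel is nonnegative. Let $\epsilon\to0$. ∎

**Lemma 5.** *Let $j<k$, $\delta=\gamma_j$ and $\tau=t_k-t_j$. Then*
$$e_k\le e_j+CG^2\delta^\theta\tau^{1-\theta}, \tag{4}$$
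$$e_k\le(1-c)e_j+CG^2\delta^\theta\tau^{1-\theta}+C\,\frac{D_j^2+D_k^2}\tau . \tag{5}$$

*Proof.* **Step 1: one iteration.** The $u$-step gives $\mu^{l+1}\in\partial f_m(u^{l+1})$. Hence, for every $l$,
$$\|\mu^l\|\le G,\qquad\|r^{l+1}\|\le2G\gamma_l,\qquad\|r^l\|\le4G\gamma_l .$$
Write $q=(A_iw_i)_{i<m}$, and define
$$z^l=q^l-(r^l,0,\dots,0),\qquad v^l=\rho_l(z^{l+1}-z^l).$$
The $w_i$-step gives $-A_i^T\hat\mu_i\in\partial f_i(w_i^{l+1})$, where
$$\hat\mu_i=\mu^l+\rho_l\big(r^l+(L(q^{l+1}-q^l))_i\big)=\mu^{l+1}+(Lv^l)_i .$$
Add the $m$ subgradient inequalities. Replacing $u^{l+1}$ by $\sum_iq_i^{l+1}$ costs at most $2G\|r^{l+1}\|$. So, for every $w$,
$$F(w^{l+1})-F(w)\le-\langle Lv^l,q^{l+1}-q\rangle+4G^2\gamma_l. \tag{6}$$
Taking $w=w^l$ gives
$$e_{l+1}-e_l\le\gamma_l\big(-\tfrac12\|v^l\|^2+6G\|v^l\|+4G^2\big)\le\gamma_l\big(-\tfrac14\|v^l\|^2+40G^2\big). \tag{7}$$

**Step 2: comparison with earlier iterates.** Fix $l\in[j,k]$ and put $T_l=t_k-t_l$. On each interval $(t_i,t_{i+1}]$ with $l\le i<k$, set
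$$v(t)=v^i,\qquad q(t)=q^{i+1},\qquad e(t)=e_{i+1},$$
and interpolate $z$ linearly, so that $z'=v$. For $t\le t_l$, set $v=0$ and freeze $q,e,z$ at index $l$.

We have $\|q(t)-z(t)\|\le\delta(4G+\|v(t)\|)$. Thus (6) implies, for $t\in(t_l,t_k]$ and $h>0$,
$$e(t)-e(t-h)\le-\langle Lv(t),z(t)-z(t-h)\rangle+C\delta\big(G^2+\|v(t)\|^2+\|v(t-h)\|^2\big). \tag{8}$$

Integrate (8) over $t$, and over $h\ge\delta$ with density $(1-\theta)h^{\theta-2}$. This measure has total mass $\delta^{\theta-1}$, and its mass above $s$ is $\psi(s)=\max\{s,\delta\}^{\theta-1}$. The left side becomes
$$\int_0^{T_l}\psi(s)\,\big(e(t_k-s)-e_l\big)\,ds .$$
The inner product on the right becomes
$$-\int_{t_l}^{t_k}\int_0^\infty\psi(s)\langle Lv(t),v(t-s)\rangle\,ds\,dt .$$
The kernel $\psi$ differs from $s^{\theta-1}$ by at most $\delta^\theta/\theta$ in $L^1$. By Lemma 4 and Young's convolution inequality, the whole right side is at most
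$$C_0\delta^\theta\Big(G^2T_l+\int_{t_l}^{t_k}\|v\|^2\Big)$$
for some $C_0=C_0(m)\ge1$. By (7), $\int_{t_l}^{t_k}\|v\|^2\le4(e_l-e_k)+160G^2T_l$.

Now define
$$W(s)=4C_0\delta^\theta+\int_0^s\psi,\qquad S_l=\frac{4C_0\delta^\theta e_k+\int_0^{T_l}\psi(s)e(t_k-s)\,ds}{W(T_l)} .$$
We have proved
$$W(T_l)(S_l-e_l)\le CG^2\delta^\theta T_l. \tag{9}$$

For $l=j$, repeat the calculation with $w^*$ in place of the frozen point $w^j$ whenever $h>\tau$. Since $\tau\ge\delta$, these lags have mass $\tau^{\theta-1}$. The left side gains $\tau^\theta e_j$, and the right side gains $-\tau^{\theta-1}\langle L(z^k-z^j),z^j-q^*\rangle$, where $q^*=(A_iw_i^*)_{i<m}$. Therefore
$$W(\tau)(S_j-e_j)+\tau^\theta e_j\le CG^2\delta^\theta\tau+C\tau^{\theta-1}\big(D_j^2+D_k^2+G^2\delta^2\big). \tag{10}$$

**Step 3: the last iterate.** We have $S_k=e_k$, and $S_{l-1}$ is a weighted average of $S_l$ and $e_l$. By (9),
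$$S_l-S_{l-1}=\Big(1-\frac{W(T_l)}{W(T_{l-1})}\Big)(S_l-e_l)\le CG^2\delta^\theta\int_{T_l}^{T_{l-1}}\frac{s\,\psi(s)}{W(s)^2}\,ds .$$
Since $s\psi(s)\le\max\{s,\delta\}^\theta\le W(s)$, the integrand is at most $s^{-\theta}$. Summing over $l$ and using $\theta\le2/3$ gives
$$e_k\le S_j+CG^2\delta^\theta\tau^{1-\theta}.$$
Finally, $\tau^\theta\le W(\tau)\le C\tau^\theta$ and $\delta^2/\tau\le\delta^\theta\tau^{1-\theta}$. Hence (9) gives (4), and (10) gives (5). ∎

### A.2. Proof of Theorem 1

In this subsection $c$ is the constant in (5).

**Part 1.** By (B) and convexity, $F$ has bounded level sets, and $D(w)\le R_0(1+F(w)-F(w^*))$ for some $R_0$.

Suppose that $H=e_k=\max_{l\le k}e_l$ is at least $\max\{1,\gamma_0\}$, and let $B\ge1$. If $t_k\le BH$, then (4) gives
$$H\le e_0+CG^2\gamma_0^\theta(BH)^{1-\theta}.$$
Otherwise choose $j$ with $BH\le t_k-t_j\le2BH$. Then (5) gives
$$cH\le CG^2\gamma_0^\theta(BH)^{1-\theta}+CR_0^2H/B .$$
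Fix $B$ so that the last term is at most $cH/2$. In both cases $H$ is bounded independently of $k$, so the iterates are bounded. Put $R=\sup_kD_k$.

Now assume $\rho_k\to\infty$ and $t_k\to\infty$, and fix $\tau_0>0$. For large $k$, choose $j$ with $\tau_0\le t_k-t_j\le\tau_0+\gamma_0$. Then $j\to\infty$, and (5) yields
$$c\limsup_ke_k\le2CR^2/\tau_0 .$$
Letting $\tau_0\to\infty$ gives $e_k\to0$. Also $\|r^k\|\le4G\gamma_k\to0$. Limit points are optimal because $F$ is closed.

**Part 2.** Put $a'=\min\{1,am/(m-1)\}$ and $\varepsilon_k=k^{a-a'}$. For large $k$, take $j=k-\lceil\epsilon k^{a'}\rceil$, with $\epsilon>0$ small enough that $\varepsilon_j\le(1+c)\varepsilon_k$.

Then $1/\tau=O(\varepsilon_k)$. Since $a'(2-\theta)\le2a$, we also have
$$\delta^\theta\tau^{1-\theta}=O(k^{a'(1-\theta)-a})=O(\varepsilon_k).$$
Thus (5) gives $e_k/\varepsilon_k\le(1-c^2)\,e_j/\varepsilon_j+O(1)$. The finitely many initial indices are covered by (4). By induction, $e_k/\varepsilon_k$ is bounded.

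**Part 3.** Put $\varrho_k=\rho_k/\rho_0$. The exponents satisfy $0<\kappa\le1$, $0\le\sigma\le3/2$ and
$$\sigma(1-\theta)-1=-\kappa,\qquad 1-\sigma-2\nu\kappa=-\kappa. \tag{11}$$
We will choose $B\ge1$, then $\Lambda\ge\max\{1,4e_0\}$, and then $\eta$ with $e^{16\eta B\Lambda}\le1+c/2$.

The claim holds at $k=0$. Assume it holds before index $k$, and set
$$\varepsilon=\Lambda\varrho_k^{-\kappa},\qquad N=\lceil B\Lambda\varrho_k^\sigma\rceil,\qquad j=\max\{0,k-N\}.$$
Going backwards from $k$, each penalty ratio is at most $1+8\eta\varrho_k^{-\sigma}$ as long as $\varrho_l\ge\varrho_k/4$. The product of $N$ such ratios is at most $1+c/2$. Backward induction therefore gives $\varrho_k\le(1+c/2)\varrho_j$, and so $e_j\le(1+c/2)\varepsilon$.

By (11) and $\tau\le N\delta$, the term $CG^2\delta^\theta\tau^{1-\theta}$ in (4) and (5) is at most
$$CG^2\rho_0^{-1}(B\Lambda)^{1-\theta}\varrho_k^{-\kappa}.$$
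For given $B$, this is at most $c\varepsilon/4$ once $\Lambda$ is large.

If $j=0$, then $\varepsilon\ge\Lambda/2\ge2e_0$, and (4) proves the claim.

Otherwise, (4) gives $e_k\le2\varepsilon$, and $\tau\ge N\gamma_k$. By the growth condition and (11), the last term of (5) is at most $CM^2\rho_0\varepsilon/B$. Choose $B$ to make this at most $c\varepsilon/4$. Then
$$e_k\le(1-c)(1+c/2)\varepsilon+c\varepsilon/2\le\varepsilon.\qquad∎$$

### A.3. Proof of Theorem 2

Fix the horizon $K\ge1$.

For the second term of (3), let $f_1(w)=sw$ on $[0,1]$, with $s=\min\{1,1/(2t_K)\}$. Fix the other $w$-blocks at zero and take $f_m=0$. From $w^0=u^0=1$ and $\mu^0=0$, we get $w^K=1-st_K\ge1/2$. Hence $e_K\ge s/2$.

For the first term, take all $A_i=I$. Write $\xi_i=w_i$ and $\phi_i=f_i$ for $i<m$, and put $\xi_m=-u$ and $\phi_m(\xi)=f_m(-\xi)$. Extend the schedule by $\gamma_k=\gamma_0$ for $k<0$. The subproblems have unique solutions, and Algorithm 1 is equivalent to
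$$\sum_i\xi_i^k=r^k=\gamma_{k-1}(\mu^k-\mu^{k-1}) \tag{12}$$
together with $g_i^k\in\partial\phi_i(\xi_i^k)$, where
$$g_i^k=-\mu^k+\rho_{k-1}\sum_{j>i}(\xi_j^k-\xi_j^{k-1}). \tag{13}$$

Call any sequence satisfying (12) a *formal trajectory*, with $g$ defined by (13). We may choose $\mu,\xi_2,\dots,\xi_m$ freely, and (12) then determines $\xi_1$. Orthogonal direct sums of formal trajectories are formal trajectories. Complex spaces are regarded as real ones, with $\langle x,x'\rangle=\operatorname{Re}x^*x'$.

Put $\vartheta=\pi/m$, $\zeta=e^{-2\mathrm i\vartheta}$ and $\chi=\zeta/(1-\zeta)$. Then
$$\sum_{l=j+1}^m\zeta^l=\chi(\zeta^j-1),\qquad \mathrm i\chi=\frac{e^{-\mathrm i\vartheta}}{2\sin\vartheta}. \tag{14}$$

**Step 1: a trajectory with positive margins.** We construct a formal trajectory with $\|\mu^k\|$ constant, $\|g_i^k\|\le C$, $\|\xi_i^k\|\le C$, and
$$\langle g_i^k,\xi_i^k-\xi_i^l\rangle\ge\gamma_k\quad(l\ne k),\qquad\langle g_i^k,\xi_i^k\rangle\ge\gamma_k. \tag{15}$$

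First let $\rho\equiv1$. Consider a scalar mode $(\mu^k,\xi_i^k)=(U,Y_i)e^{\mathrm i\omega k}$, and put $d=1-e^{-\mathrm i\omega}$. It is a formal trajectory when $\sum_iY_i=dU$. Associate with it the vector $Z\in\mathbb C^m$ given by
$$Z_i=\overline{\Big(-U+d\sum_{j>i}Y_j\Big)}\;Y_i .$$
We claim that for small $\omega>0$ these vectors positively span $\mathbb C^m$.

If not, there are unit vectors $\ell(\omega)$, along a sequence $\omega\to0$, with $\operatorname{Re}\sum_i\ell_iZ_i\ge0$ for every mode. Pass to a convergent subsequence and consider three kinds of modes. Unspecified coordinates are zero.

* Take $U=1$, $Y_j=\lambda$ and $Y_1=d-\lambda$, with $j\ge2$ and arbitrary $|\lambda|=1$. Then $Z_1\to\lambda$ and $Z_j\to-\lambda$. So all the $\ell_i$ have a common limit $\ell_*\ne0$.
* Take $U=1$ and $Y_1=d$. Then $Z/\omega$ converges, with coordinate sum $-\mathrm i$.
* Take $U=0$ and $Y_j=\zeta^{\pm j}$. Then $Z/\omega$ converges. By (14), the two coordinate sums are positive multiples of $e^{\mathrm i\vartheta}$ and $-e^{-\mathrm i\vartheta}$.

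Since $m\ge3$, the numbers $-\mathrm i$, $e^{\mathrm i\vartheta}$ and $-e^{-\mathrm i\vartheta}$ positively span $\mathbb C$. This forces $\ell_*=0$, a contradiction.

Fix such an $\omega$. Then $(1,\dots,1)$ is a strictly positive combination of finitely many vectors $Z$ that span $\mathbb C^m$ over $\mathbb R$. By continuity, this remains true on an interval $I\subset(0,\pi)$ of frequencies, with continuous positive weights.

Stack these modes, multiplied by the square roots of their weights, and integrate over $\omega\in I$. This gives a square-summable formal trajectory. By Parseval's identity,
$$\sum_k\langle g_i^k,\xi_i^k-\xi_i^{k-h}\rangle=2\pi\int_I(1-\cos\omega h)\,d\omega .$$
The right side is bounded away from zero over the integers $h\ne0$.

Truncate the free sequences to a long finite interval and recompute $\xi_1$ and $g$. By Cauchy–Schwarz, the left side changes arbitrarily little, uniformly in $h$. After scaling, we obtain a finitely supported *pulse* for which the left side is at least $2$ for all $i$ and all $h\ne0$. Taking $h$ large also gives $\sum_k\langle g_i^k,\xi_i^k\rangle\ge2$.

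Return to the given schedule. For each integer $N$, place a copy of the pulse, shifted by $N$, in its own orthogonal space. Multiply its $\xi_2,\dots,\xi_m$ by $\gamma_N$, keep its $\mu$, and recompute $\xi_1$ and $g$ from (12) and (13).

On the support of this copy, all steps equal $\gamma_N(1+O(\eta_0))$. So $g$ and $\xi/\gamma_N$ differ from the pulse by $O(\eta_0)$. Summing over $N$ gives (15) when $\eta_0$ is small. The norm of $\mu^k$ is constant because every shift occurs.

**Step 2: a slowly rotating trajectory.** Put
$$\delta=\gamma_K\le1,\qquad\beta=1-\theta,\qquad T=2\delta^{-1/(m-1)}.$$
We work in the complex space $L^2(\mathcal M)$, where
$$d\mathcal M=\delta^{1-\beta}s^{\beta+1}e^{-\omega s}\,d\omega\,ds,\qquad\omega>0,\quad\delta\le s\le T.$$
Since $(1-\beta)/(1+\beta)=1/(m-1)$, direct integration gives
$$\int d\mathcal M\le C,\qquad\int\omega\,d\mathcal M\ge c\,\delta^{1/(m-1)},\qquad\int\omega^2d\mathcal M\le C. \tag{16}$$

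Let $P(t)=e^{\mathrm i\omega t}$, $Y_j(t)=\zeta^jP(t)$ and $V_j(t)=\chi\zeta^jP'(t)$. By (14) and (16),
$$\langle V_j(t),Y_j(t)\rangle=\tfrac12\cot\vartheta\int\omega\,d\mathcal M\ge c\,\delta^{1/(m-1)}. \tag{17}$$
Similarly,
$$\langle V_j(t),Y_j(t)-Y_j(t-h)\rangle=\frac{\delta^{1-\beta}}{2\sin\vartheta}\int_\delta^TJ(h/s)\,s^{\beta-1}ds, \tag{18}$$
where
$$J(x)=\operatorname{Re}\big[e^{\mathrm i\vartheta}\big(1-(1+\mathrm ix)^{-2}\big)\big]=\frac{x^2(3+x^2)\cos\vartheta-2x\sin\vartheta}{(1+x^2)^2}.$$

We claim that (18) is at least $-C\delta$. For $h\le0$ the integrand is nonnegative, so let $h>0$.

By scaling and analytic continuation, $\int_0^\infty(1-(1+\lambda x)^{-2})x^{-\beta-1}dx$ equals a real constant times $\lambda^\beta$ for $\lambda\notin(-\infty,0]$. Take $\lambda=\mathrm i$ and use $\vartheta+\beta\pi/2=\pi/2$. This gives
$$\int_0^\infty J(h/s)\,s^{\beta-1}ds=0 .$$
The integrand changes sign once, from positive to negative. Hence its integral over $(0,T)$ is nonnegative. Since $|J|\le2$, removing $(0,\delta)$ costs at most $2\delta^\beta/\beta$. This proves the claim.

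Now set $\mu^k=-\chi P'(t_k)$, which has constant norm, and $\xi_j^k=Y_j(t_k)$ for $j\ge2$. Then (12) gives $\xi_1^k=Y_1(t_k)+r^k$, with $\|r^k\|\le C\gamma_k$. By (13) and (14),
$$g_j^k=V_j(t_k)+\chi(\zeta^j-1)\Big[\frac{P(t_k)-P(t_{k-1})}{\gamma_{k-1}}-P'(t_k)\Big].$$
The bracket has modulus at most $\min\{2\omega,\gamma_{k-1}\omega^2\}$, and $|Y_j|=1$ pointwise. So (16)–(18) show that $\|g_j^k\|\le C$, $\|\xi_j^k\|\le C$, and, for $1\le k,l\le K$,
$$\langle g_j^k,\xi_j^k-\xi_j^l\rangle\ge-C_1(\gamma_k+\gamma_l),\qquad\langle g_j^k,\xi_j^k\rangle\ge c\,\delta^{1/(m-1)}-C_1\gamma_k, \tag{19}$$
with $C_1=C_1(m)$.

**Step 3: interpolation.** Take the direct sum of the second trajectory and $\sqrt{2C_1}$ times the first. Restrict it to the finite-dimensional span of the vectors with indices $0,\dots,K$. By (15) and (19), for $1\le k,l\le K$,
$$\langle g_i^k,\xi_i^k-\xi_i^l\rangle\ge C_1(\gamma_k-\gamma_l),\qquad\langle g_i^k,\xi_i^k\rangle\ge C_1\gamma_k+c\,\delta^{1/(m-1)} .$$
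Define
$$\phi_i(\xi)=\max_{1\le k\le K}\big\{C_1\gamma_k+\langle g_i^k,\xi-\xi_i^k\rangle\big\}.$$
For $i<m$, restrict the domain to a ball of radius $C$ about zero that contains the trajectory.

The first inequality gives $\phi_i(\xi_i^k)=C_1\gamma_k$ and $g_i^k\in\partial\phi_i(\xi_i^k)$. Hence Algorithm 1 follows this trajectory for $K$ iterations. The second inequality gives $F(0)\le-c\,\delta^{1/(m-1)}$.

Since $\|\mu^K\|=\|\mu^{K-1}\|$, equation (12) gives $\langle\mu^K,r^K\rangle\ge0$. Using $g_m^K=-\mu^K$,
$$F(w^K)=\sum_{i<m}\phi_i(\xi_i^K)+\phi_m(\xi_m^K-r^K)\ge mC_1\gamma_K+\langle\mu^K,r^K\rangle\ge0 .$$
Thus $e_K\ge c\,\rho_K^{-1/(m-1)}$.

The Lipschitz constants, the diameter of the domain and $e_0$ are all at most $C$, and (C) follows from (12) at $k=0$. Multiply all vectors by a small constant $\epsilon=\epsilon(m)$, and replace $\phi_i$ by $\epsilon^2\phi_i(\cdot/\epsilon)$. This preserves the iteration and places the instance in the class defining $E_K$. Inequality (3) follows.

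**Step 4: the three consequences.** The necessity of $\rho_k\to\infty$ and $t_k\to\infty$ follows from (3). For sufficiency, the proof of Theorem 1(1) applies to $E_k$, because its constants are uniform over the class.

For power schedules, $t_k\asymp k^{1-a}$, so (3) matches Theorem 1(2).

Finally, suppose $E_k=o(k^{-1/m})$. The first term of (3) forces $1/\rho_k=o(k^{1/m-1})$. Then $t_k=o(k^{1/m})$, which contradicts the second term. ∎
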